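\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\overline{R}}

\begin{document}

\title{Winners-Pay Mechanisms: Revenue Guarantees against No-Regret Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An item is sold repeatedly to bidders with fixed values $v_1\ge v_2\ge\cdots$, and the winner pays her bid. The seller knows only that the bidders have no external regret. We ask which allocation rule guarantees the most revenue, among all anonymous monotone rules that always allocate the item. The first-price auction is known to guarantee $(1-2/e)v_2\approx0.264\,v_2$.

For two bidders, we prove that the best guaranteed fraction of $v_2$ is exactly $1/2$, and we characterize the rules that attain it. Exactly one of them is quasi-proportional: the lottery proportional to the \emph{squares} of the bids. No optimal rule guarantees more than $\sqrt{2v_1v_2}$, and one of them attains this order. Giving up an arbitrarily small part of the $1/2$ allows revenue nearly linear in $v_1$. For any number of bidders who do not bid above their values, a lottery between the two highest bids guarantees $\max\{v_2/3,\sqrt{v_1v_2}/10\}$.
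\end{abstract}

\section{Introduction}

An ad slot is sold again and again to two advertisers, each of whom values it at $100$. The winner pays her bid, and the slot may not stay empty. Both advertisers leave the bidding to learning algorithms. The seller knows only that these have \emph{no regret}: in the long run, each does at least as well as any fixed bid. How should the winner be chosen?

If the highest bid wins, the Nash revenue is $100$, but no-regret play can yield less than $27$ per round. If the winner is drawn with probability proportional to her bid, the seller is sure of $100/3$. With probabilities proportional to the squares of the bids, we will see that the seller is sure of $50$. Cubes raise the Nash revenue to $60$, but the guarantee falls below $50$ again. We show that $50$ is the limit for every anonymous monotone way of choosing the winner.

\paragraph{Quasi-proportional Mechanisms and Learning.}
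Mirrokni, Muthukrishnan and Nadav~\cite{MMN} proposed allocating the item with probability proportional to a weight $w(b_i)$ of the bid. Their aim was to earn revenue that grows with the ratio $\alpha=v_1/v_2$ of the two highest values, with no prior and no reserve price. They compute equilibria by no-regret dynamics. For the winners-pay format they justify this by social concavity~\cite{EMN} when $w(z)=z^\gamma$ and $\gamma\le1$. On two equal values, these weights earn at most a third of the value.

Later work improved the revenue in Nash equilibrium. Nguyen and Vojnovi\'c~\cite{NV} obtained $\Omega(v_1/\log^{1+\eta}(1+\alpha))$, along with an upper bound of $o(v_1/\log\alpha)$ for the auctions they consider. Wen, Bax and Li~\cite{WBL} showed that steep weights are better when the values are close.

The limit of steep weights is the first-price auction, and there Nash equilibrium is not a safe prediction for learners. No-regret play is only known to approach the set of coarse correlated equilibria. Feldman, Lucier and Nisan~\cite{FLN} proved that the worst such equilibrium earns $(1-2/e)v_2$, whether or not bidders may exceed their values. This is the closest earlier result, and it is the best winners-pay guarantee we know of for an unbounded number of bidders. The loss disappears under the stronger assumption of no swap regret~\cite{FLN,IS}.

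Two recent papers study related problems. Zhang~\cite{Zhang} computes coarse revenue guarantees with common values, and finds the first-price auction best among standard auctions, in which the highest bid wins. Sandomirskiy and Wincelberg~\cite{SW} characterize the games with a unique coarse correlated equilibrium. They apply this to two-player contests, where efforts are paid whether one wins or loses, and describe the extreme ratio-based contests that have a pure equilibrium. These works leave two questions unanswered.

\medskip
{\noindent\bf 1.} Which weight function guarantees the largest fraction of $v_2$ against no-regret bidders? Can another winners-pay lottery do better?

\medskip
{\noindent\bf 2.} Can the same mechanism also earn much more than $v_2$ when the values are far apart, and can it do so with many bidders?

\medskip
{\noindent\bf Our Contribution.}
We consider winners-pay rules that are anonymous, monotone, and always allocate the item.

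{\noindent\bf 1.} We settle the first question for two buyers (Theorem~\ref{thm:main}). No rule guarantees more than half of the value when the values are equal, even if it is designed for that value. A rule guarantees $v_2/2$ for all values if and only if a bid $a$ beats a bid $z$ with probability at least $1-z/(2a)$. Up to a constant factor, $w(z)=z^2$ is the only weight function with this property.

{\noindent\bf 2.} We study values that are far apart.

{\bf 2.1.} For two buyers, an optimal rule cannot guarantee more than $\sqrt{2v_1v_2}$, and a simple optimal rule attains this order. In contrast, for every $\eta\in(0,1/2]$ there is a rule that guarantees both $(1-\eta)v_2/2$ and $\Omega(v_1/\log^{1+\eta}(1+\alpha))$ (Theorem~\ref{thm:gap}). So the attainable growth drops from nearly linear to a square root exactly at the optimal constant.

{\bf 2.2.} Running a lottery between the two highest bids was suggested in~\cite{MMN}, and set aside because pure equilibria may not exist. This is no obstacle to no-regret play. For any number of buyers who do not overbid, one such lottery guarantees $\max\{v_2/3,\sqrt{v_1v_2}/10\}$, and it guarantees $v_2/2$ when $v_3<v_2/2$ (Theorem~\ref{thm:many}). We do not determine the best constant for three or more buyers.

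{\noindent\bf 3.} For $n$ buyers with equal values, the weight $z^\gamma$ guarantees the revenue of its symmetric Nash equilibrium if and only if $\gamma\le n$ (Theorem~\ref{thm:equal}).

\medskip
Several of our tools are borrowed. The lower bounds add up the gains from fixed deviations, as in smoothness arguments~\cite{ST}. The upper bound of $1/2$ uses play in which the buyers submit a common random bid, as in~\cite{FLN,Zhang}. The lotteries in Section~\ref{sec:revenue} are built from the serial contest success function of Alcalde and Dahm~\cite{AD07}, who also studied bid-dependent shares in procurement~\cite{AD13}.

\section{Preliminaries}

There are $n\ge2$ buyers with values $v_1\ge\dots\ge v_n\ge0$, where $v_2>0$. Let $\alpha=v_1/v_2$. A \emph{rule} maps each bid vector $b\in[0,\infty)^n$ to winning probabilities $x_i(b)$ that sum to $1$. We require it to be \emph{anonymous} (permuting the bids permutes the probabilities) and \emph{monotone} ($x_i$ is nondecreasing in $b_i$). We do not require continuity or scale invariance. The payments, the revenue and the utilities are
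\[
p_i(b)=b_ix_i(b),\qquad P(b)=\sum_ip_i(b),\qquad u_i(b)=v_ix_i(b)-p_i(b).
\]
A \emph{quasi-proportional} rule has $x_i(b)=w(b_i)/\sum_jw(b_j)$, where $w\ge0$ is nondecreasing and is positive on $(0,\infty)$. If all weights vanish, the winner is uniformly random.

For two buyers, we write $x(a,z)$ for the probability that bid $a$ beats bid $z$. Then $x(a,z)+x(z,a)=1$. Hence $x(z,z)=1/2$, and $x$ is nonincreasing in its second argument.

\begin{definition}
A finitely supported distribution of bid vectors is an \emph{$\varepsilon$-coarse correlated equilibrium} ($\varepsilon$-CCE) if
$\E[u_i(a,b_{-i})-u_i(b)]\le\varepsilon v_i$ for every buyer $i$ and every $a\ge0$. The \emph{guarantee} of a rule is
\[
R(v)=\lim_{\varepsilon\downarrow0}\ \inf\{\E[P(b)]:\ b\text{ is drawn from an $\varepsilon$-CCE}\}.
\]
We define $\Rb(v)$ in the same way, using only distributions \emph{without overbidding}, that is, with $b_i\le v_i$ for all $i$.
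\end{definition}

A sequence of bid vectors gives every buyer $i$ average regret at most $\varepsilon v_i$ exactly when its empirical distribution is an $\varepsilon$-CCE. Thus the guarantee bounds the long-run revenue of all no-regret play from below. Clearly $R\le\Rb$, so lower bounds are stronger for $R$ and upper bounds are stronger for $\Rb$.

By monotonicity, rounding a deviation $a\le v_i$ up by $\delta$ costs at most $\delta$, and a deviation above $v_i$ is no better than $v_i$. So a mixed Nash equilibrium of the game on a fine grid in $\prod_i[0,v_i]$ is an $\varepsilon$-CCE, and both infima are over nonempty sets.

In proofs we choose the unit of money so that $v_2=1$. We write
\[
\Delta_i(a)=\frac{u_i(a,b_{-i})-u_i(b)}{v_i}
\]
for the normalized gain from deviating to $a$ at the bid vector $b$. For a distribution $\mu$ of bids, $\Delta_i(\mu)$ is the average gain. In an $\varepsilon$-CCE, $\E[\Delta_i(\mu)]\le\varepsilon$.

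\section{Square Weights: A Warm-up Example}

Let $w(z)=z^2$ and $v_1=v_2=1$. Since $a^2+z^2\ge2az$, this rule satisfies
\begin{equation}\label{eq:band}
x(a,z)\ \ge\ 1-\frac{z}{2a}\qquad\text{for all }a>0,\ z\ge0.
\end{equation}
Multiplying by the bids gives $p_1\ge b_1-b_2/2$ and $p_2\ge b_2-b_1/2$, and therefore
\begin{equation}\label{eq:avg}
b_1+b_2\le2P.
\end{equation}
The two utilities sum to $1-P$. If each buyer considers the deviation $a\in(0,1/2)$, then
\[
\Delta_1(a)+\Delta_2(a)\ \ge\ (1-a)\Big(2-\frac Pa\Big)-(1-P)\ =\ (1-2a)\Big(1-\frac Pa\Big).
\]
Taking expectations and letting $\varepsilon\downarrow0$ gives $R\ge a$. This proves the following.

\begin{theorem}
With two buyers of equal value $v$, square weights give $R\ge v/2$.
\end{theorem}

\section{The Optimal Guarantee: Value and Characterization}

The warm-up used nothing about the rule except~\eqref{eq:band}. This condition turns out to be necessary, and it is also sufficient for unequal values.

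\begin{theorem}\label{thm:main}
Every rule for two buyers has $\Rb(v,v)\le v/2$ for all $v>0$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Rb(v,v)=v/2$ for all $v>0$.
\item[(ii)] The rule satisfies~\eqref{eq:band}.
\item[(iii)] $R(v_1,v_2)\ge v_2/2$ for all $v_1\ge v_2>0$.
\end{enumerate}
When they hold, every $\varepsilon$-CCE has revenue at least $(1/2-\sqrt{2\varepsilon})\,v_2$.
\end{theorem}

We call such rules \emph{optimal}. Given the upper bound, (iii) implies (i). We prove the remaining claims in turn.

\subsection{The Upper Bound and Necessity}

Let both values be $1$. When both buyers bid $z$, the gain from deviating to $a$ is
\[
K(a,z)=(1-a)x(a,z)-\frac{1-z}2.
\]
We extend $K$ linearly to distributions. A direct computation gives
\begin{equation}\label{eq:D}
K(a,z)+K(z,a)=-D(a,z),\qquad D(a,z):=(a-z)\big(x(a,z)-\tfrac12\big),
\end{equation}
and $D\ge0$ by monotonicity. The next lemma says that any guarantee is enforced by one mixed deviation.

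\begin{lemma}\label{lem:dual}
If $0<\rho<\Rb(1,1)$, there are a finitely supported distribution $\mu$ on $(0,1]$ and a number $\kappa\ge0$ such that
\begin{equation}\label{eq:dual}
K(\mu,z)+\kappa(z-\rho)>0\qquad\text{for all }z\in(0,1].
\end{equation}
\end{lemma}
\begin{proof}
Choose $\delta$, the reciprocal of an integer, so that every $2\delta$-CCE without overbidding has revenue above $\rho$. Let $G=\{\delta,2\delta,\dots,1\}$. Suppose that a finitely supported distribution $\nu$ on $(0,1]$ has $K(a,\nu)\le\delta$ for all $a\in G$. By rounding deviations up, a common bid drawn from $\nu$ is a $2\delta$-CCE. Its revenue is the mean of $\nu$, which therefore exceeds $\rho$.

So the convex hull of the vectors $\big((K(a,z))_{a\in G},\,z-\rho\big)$, $z\in(0,1]$, misses the open convex set $(-\infty,\delta)^G\times(-\infty,0)$. A separating hyperplane gives nonnegative numbers $(\mu_a)_{a\in G}$ and $\kappa$, not all zero, with
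\[
\sum_a\mu_aK(a,z)+\kappa(z-\rho)\ge\delta\sum_a\mu_a\qquad\text{for all }z\in(0,1].
\]
Taking $z<\rho$ shows that $\sum_a\mu_a>0$. Divide by this sum.\qed
\end{proof}

\paragraph{Proof of the upper bound.}
Let $m$ be the mean of $\mu$. Averaging~\eqref{eq:dual} over $z\sim\mu$ and using~\eqref{eq:D} gives the first statement below. Using $x\le1$ and letting $z\downarrow0$ in~\eqref{eq:dual} gives the second.
\begin{equation}\label{eq:two}
0\le\frac12\iint D\,d\mu\,d\mu<\kappa(m-\rho),\qquad\qquad m\le\frac12-\kappa\rho.
\end{equation}
Hence $\rho<m\le1/2$ whenever $0<\rho<\Rb(1,1)$, and so $\Rb(1,1)\le1/2$.\qed

\paragraph{Proof that (i) implies (ii).}
Apply the lemma to a sequence $\rho_j\uparrow1/2$. By~\eqref{eq:two}, we have $m_j\to1/2$, $\kappa_j\to0$ and $\iint D\,d\mu_j\,d\mu_j\to0$. By~\eqref{eq:dual},
\begin{equation}\label{eq:liminf}
\liminf_jK(\mu_j,z)\ge0\qquad\text{for all }z\in(0,1].
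\end{equation}

We claim that $\mu_j$ concentrates at $1/2$. Suppose that for some $y<1/2$, the mass $\mu_j((0,y])$ stays bounded away from zero along a subsequence. Fix $z\in(y,1/2)$. For $a\ge z$ and $a'\le y$, monotonicity gives
\[
D(a,a')\ge(z-y)\big(x(a,z)-\tfrac12\big).
\]
For $a<z$ we have $x(a,z)\le1/2$. Thus $\int(x(a,z)-\frac12)^+d\mu_j(a)\to0$ along the subsequence. But then
\[
K(\mu_j,z)=\int(1-a)\big(x(a,z)-\tfrac12\big)\,d\mu_j(a)+\frac{z-m_j}2
\]
has a negative upper limit there, contradicting~\eqref{eq:liminf}. So $\mu_j((0,y])\to0$ for every $y<1/2$. Since $m_j\to1/2$, the claim follows.

Now fix $a>1/2$. The claim and monotonicity give
\[
\limsup_jK(\mu_j,z)\le\tfrac12x(a,z)-\tfrac12(1-z).
\]
Hence $x(a,z)\ge1-z$ for $z\in(0,1]$. This is trivial for $z>1$, and it extends to $z=0$ by monotonicity. In the original units, it says that $x(a,z)\ge1-z/v$ whenever $a>v/2$. As (i) holds for all $v$, we may let $v\uparrow2a$, which gives~\eqref{eq:band}.\qed

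\begin{remark}\label{rem:dummy}
The upper bound uses only positive bids of the two buyers. It therefore holds at the values $(v,v,0,\dots,0)$ for every $n$-buyer rule in which a zero bid never wins when some bid is positive. The additional buyers simply bid zero.
\end{remark}

\subsection{Sufficiency}

Condition~\eqref{eq:band} does not depend on the unit of money. Let $v_2=1$, and write $1/\alpha=t=q^3$ with $q\in(0,1]$. We will let the stronger buyer deviate to a bid $\alpha^{1/3}$ times as large as that of the weaker buyer.

\begin{lemma}\label{lem:pay}
Under~\eqref{eq:band}, every bid vector satisfies
\[
(1-q^2+q^3)\,p_1+(2-q^2)\,p_2\ \ge\ \frac{b_1}2+\Big(q-\frac{q^3}2\Big)b_2.
\]
\end{lemma}
\begin{proof}
If a bid is zero, then $p_i=b_i$ for both buyers and the claim is clear. Otherwise~\eqref{eq:band} places $x_1$ between $1-b_2/(2b_1)$ and $b_1/(2b_2)$. With $x_2=1-x_1$, the left side is affine in $x_1$. So it suffices to check these two endpoints, whether or not they lie in $[0,1]$.

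At the first endpoint, scale the bids to $(1,r)$. Twice the difference of the two sides is
\[
(2-q^2)r^2-(1+2q-q^2)r+(1-2q^2+2q^3),
\]
which has discriminant $-(1-q)^3(7+17q+8q^2)\le0$. At the second endpoint, scale the bids to $(r,1)$. Twice the difference is
\[
(1-q^2+q^3)r^2-(3-q^2)r+(4-2q-2q^2+q^3),
\]
which has discriminant $-(1-q)^3(7+13q-4q^3)\le0$. Both leading coefficients are positive.\qed
\end{proof}

\begin{lemma}\label{lem:cert}
Let $0<\lambda<1$, $a_1=\lambda/(2q)$, $a_2=\lambda/2$ and $\kappa=2/\lambda-1-q^2$. Under~\eqref{eq:band}, every bid vector satisfies
\[
(1-ta_1)\Big(1-\frac{b_2}{2a_1}\Big)+(1-a_2)\Big(1-\frac{b_1}{2a_2}\Big)-(tu_1+u_2)\ \ge\ \kappa\Big(\frac\lambda2-P\Big).
\]
\end{lemma}
\begin{proof}
Substitute $tu_1+u_2=1-tp_1-p_2$. The constant terms on both sides equal $1-\lambda(1+q^2)/2$. What remains to be shown is
\[
(t+\kappa)p_1+(1+\kappa)p_2\ \ge\ \Big(\frac1\lambda-\frac12\Big)b_1+\Big(\frac q\lambda-\frac{q^3}2\Big)b_2.
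\]
This is Lemma~\ref{lem:pay} plus $1/\lambda-1$ times the inequality $2P\ge b_1+qb_2$, which follows from~\eqref{eq:avg}.\qed
\end{proof}

\paragraph{Proof that (ii) implies (iii).}
We have $a_i\le v_i$. So by~\eqref{eq:band}, the left side in Lemma~\ref{lem:cert} is at most $\Delta_1(a_1)+\Delta_2(a_2)$. Since $\kappa\ge2(1-\lambda)$, every $\varepsilon$-CCE has
\[
\E[P]\ge\frac\lambda2-\frac{\varepsilon}{1-\lambda}.
\]
For $0<\varepsilon<1/2$, take $\lambda=1-\sqrt{2\varepsilon}$ to get $\E[P]\ge1/2-\sqrt{2\varepsilon}$. For larger $\varepsilon$ this bound is trivial. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{corollary}
A quasi-proportional rule for two buyers is optimal if and only if $w(z)=Cz^2$ for some $C>0$.
\end{corollary}
\begin{proof}
Square weights satisfy~\eqref{eq:band}. Conversely, \eqref{eq:band} gives $w(a)/w(z)\ge2a/z-1$ for all $a,z>0$. Apply this along a geometric progression with $k$ steps from $z$ to $a$. For large $k$,
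\[
\frac{w(a)}{w(z)}\ge\big(2(a/z)^{1/k}-1\big)^k\ \longrightarrow\ (a/z)^2.
\]
Exchanging $a$ and $z$ gives equality. Finally, $w(0)=0$ by monotonicity.\qed
\end{proof}

\section{Revenue with Large Gaps and Many Buyers}\label{sec:revenue}

Let $H\ge L$ be the two highest bids, and let $r=L/H$, with $r=1$ if $H=0$. In the \emph{serial rule} for two buyers, the lower bid wins with probability $r/2$. This rule satisfies~\eqref{eq:band}, with equality for the higher bid. So it is the optimal rule that is most generous to the lower bid.

\subsection{Revenue for Two Buyers}

\begin{theorem}\label{thm:gap}
Let there be two buyers.
\begin{enumerate}
\item[(a)] Every optimal rule has $\Rb\le\sqrt{2v_1v_2}$. Square weights have $\Rb\le2\alpha^{1/3}v_2$.
\item[(b)] The serial rule has
$R=\Rb=\big(\frac{\sqrt\alpha}2-\frac14+\frac1{4\sqrt\alpha}\big)v_2$.
\item[(c)] For each $\eta\in(0,1/2]$ there is a rule such that, for all values,
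\[
R\ \ge\ \max\Big\{\frac{1-\eta}2\,v_2,\ \ \frac{\eta^2\,v_1}{17(1+\ln\alpha)^{1+\eta}}\Big\}.
\]
\end{enumerate}
\end{theorem}

For (b) and (c), take a distribution $\pi$ on $(0,1]$ and let the lower bid win with probability
\[
g(r)=\frac12\int r^\gamma\,d\pi(\gamma).
\]
For these rules, the averaging argument for socially concave games~\cite{EMN} reduces the guarantee to a Nash revenue. We give the proof because the utilities are discontinuous at the origin.

\begin{lemma}\label{lem:mean}
For such a rule, $R=\Rb=P(b^*)$ for some pure Nash equilibrium $b^*$ with positive bids.
\end{lemma}
\begin{proof}
For $a>0$ we have $x(a,z)=\varphi(z/a)$, where $\varphi(y)=1-g(y)$ for $y\le1$ and $\varphi(y)=g(1/y)$ for $y\ge1$. Both pieces are convex, and their slopes agree at $1$. So $\varphi$ is convex. It is also positive and continuous, it is differentiable on $(0,\infty)$, and $\varphi(0)=1$. Each $p_i$ is a perspective of $\varphi$, so it is convex and continuous on $[0,\infty)^2$. Therefore $\sum_iu_i/v_i=1-\sum_ip_i/v_i$ is concave and continuous.

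Take $\varepsilon$-CCEs with $\varepsilon\to0$ whose revenues tend to $R$. Their mean bid vectors are bounded, because $P\ge H/2$. Let $b^*$ be a limit point of the means. Jensen's inequality gives $P(b^*)\le R$, and also
\[
\frac{u_1(a_1,b_2^*)}{v_1}+\frac{u_2(b_1^*,a_2)}{v_2}\ \le\ \frac{u_1(b^*)}{v_1}+\frac{u_2(b^*)}{v_2}\ \le\ 1
\qquad\text{for all }a_i\in(0,v_i].
\]
If a coordinate of $b^*$ were zero, one term on the left could be made arbitrarily close to $1$ while the other stayed positive. So both bids are positive.

The choice $a_j=\min\{b_j^*,v_j\}$ does not hurt buyer $j$, so the other buyer has no profitable deviation. Thus $b^*$ is a Nash equilibrium. Both buyers win with positive probability, so neither overbids. Hence $\Rb\le P(b^*)\le R$.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:gap}.}
Let $v_2=1$. Without overbidding, $P\le\alpha-u_1$ and $b_2\le1$. Hence $\Rb\le\alpha-(\alpha-a)x(a,1)$ for every $a\le\alpha$. For an optimal rule, use~\eqref{eq:band} with $a=\sqrt{\alpha/2}$. For square weights, use $x(a,1)\ge1-a^{-2}$ with $a=\alpha^{1/3}$. This proves (a).

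Next consider the equilibrium of Lemma~\ref{lem:mean}. Write $g=g(r)$ and
\[
h=rg'(r)=\frac12\int\gamma r^\gamma d\pi(\gamma),\qquad\text{so that }0<h\le g\le\tfrac12.
\]
Let $v_H$ and $v_L$ be the values of the buyers who bid $H$ and $L$. The first-order conditions are $(v_H-H)h=H(1-g)$ and $(v_L-L)h=Lg$. They give
\[
1\le\frac HL=\frac{v_H}{v_L}\cdot\frac{g+h}{1-g+h}\le\frac{v_H}{v_L}.
\]
So $v_H=\alpha$, $v_L=1$ and $r\ge1/\alpha$, and
\[
H=\frac{\alpha h}{1-g+h},\qquad L=\frac h{g+h},\qquad P=H\big(1-g(1-r)\big).
\]
For the serial rule $g=h=r/2$. Then $L=1/2$ and $H=\sqrt\alpha/2$, which gives (b).

For (c), let $\pi$ have an atom of mass $1-\eta$ at $1$ and density $\eta^2\gamma^{\eta-1}$ on $(0,1)$. Then $h/r\ge(1-\eta)/2$ and $g+h\le(1-\eta)r+\eta\le(1+r)/2$. Therefore
\[
P\ \ge\ H\cdot\frac{1+r}2\ =\ \frac{h/r}{g+h}\cdot\frac{1+r}2\ \ge\ \frac{1-\eta}2.
\]
Finally let $\ell=1+\ln\alpha$. Since $r\ge1/\alpha$, we have $r^\gamma\ge1/e$ for $\gamma\le1/\ell$. So
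\[
P\ \ge\ \frac H2\ \ge\ \frac{\alpha h}2\ \ge\ \frac{\alpha\eta^2}{4e}\int_0^{1/\ell}\gamma^\eta\,d\gamma\ =\ \frac{\alpha\eta^2}{4e(1+\eta)\ell^{1+\eta}},
\]
and $4e(1+\eta)<17$.\qed

\subsection{Revenue for Many Buyers}

We begin with equal values, where the special role of the exponent $2$ passes to the exponent $n$.

\begin{theorem}\label{thm:equal}
Let $n$ buyers have the same value $v$, and let $w(z)=z^\gamma$ with $\gamma>0$. Put $\theta=\gamma(n-1)/n$ and $\beta=\theta/(1+\theta)$. It is a Nash equilibrium for all buyers to bid $\beta v$. If $\gamma\le n$, then $R=\Rb=\beta v$. If $\gamma>n$, then $\Rb<\beta v$.
\end{theorem}
\begin{proof}
Let $v=1$. Against common bids $\beta$, the logarithm of the utility of a bid $a\in(0,1)$ is strictly concave in $\ln a$ and is stationary at $a=\beta$. So $\beta$ is the unique best response, and $\Rb\le\beta$.

Suppose $\gamma\le n$, that is, $1+\theta\le n$. Let $\psi(y)=1/(1+(n-1)y^\gamma)$. This function is convex if $\gamma\le1$. Otherwise it is concave up to a point below $1$, and convex from there on. Its tangent at $1$ is $(1+\theta-\theta y)/n$. At $y=0$ the tangent is at most $\psi(0)=1$, so it lies below $\psi$ everywhere.

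Let $N=(\frac1n\sum_ib_i^\gamma)^{1/\gamma}$. The power mean inequality gives $N\le P$. By convexity of $s\mapsto1/(1+s)$,
\[
\sum_ix_i(a,b_{-i})\ \ge\ n\psi(N/a)\ \ge\ 1+\theta-\theta P/a.
\]
Since $\sum_iu_i=1-P$, for $0<a<\beta$ we get
\[
\sum_i\Delta_i(a)\ \ge\ (1+\theta)(\beta-a)(1-P/a).
\]
Hence $R\ge a$ for every such $a$.

Suppose $\gamma>n$, so that $\beta>1-1/n$. Let all buyers bid $0$ with probability $\delta$, and let all bid $\beta$ otherwise. A deviation $a\ge1-1/n$ gains nothing in either event. A deviation $a\le1-1/n$ gains at most $1$ in the first event, and loses at least a fixed positive amount in the second. For small $\delta>0$ this is an exact CCE with revenue $(1-\delta)\beta$.\qed
\end{proof}

For general values we use the \emph{top-two serial rule}. Rank the buyers by bid, breaking ties uniformly at random. The runner-up wins with probability $r/2$, and the leader wins otherwise. This rule is anonymous and monotone, and it has no parameters.

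\begin{theorem}\label{thm:many}
For any number of buyers and all values, the guarantee of the top-two serial rule without overbidding satisfies
\[
\Rb\ \ge\ \max\Big\{\frac{v_2}3,\ \frac{\sqrt{v_1v_2}}{10}\Big\}.
\]
If $n=2$ or $v_3<v_2/2$, then also $\Rb\ge v_2/2$.
\end{theorem}

The new difficulty is that a third buyer can push a deviation out of the top two without winning anything herself. If her value is below $v_2/2$, she cannot block the deviations of Lemma~\ref{lem:cert}. If it is higher, her own no-regret condition forces the price up. The proof is in the appendix.

\section{Concluding Remarks}

For two no-regret buyers, the best fraction of $v_2$ that an anonymous, monotone, always-allocating winners-pay rule can guarantee is $1/2$. This is almost twice the guarantee of the first-price auction. The best weight function is convex, so it lies outside the family proposed in~\cite{MMN}.

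The main open problem is the best constant for three or more buyers. Without overbidding, and among rules in which zero bids lose to positive ones, Theorem~\ref{thm:many} and Remark~\ref{rem:dummy} place it between $1/3$ and $1/2$. Our two-buyer lower bounds allow overbidding, but the proof of Theorem~\ref{thm:many} does not. We do not know whether $1-2/e$ can be improved uniformly in the number of buyers when overbidding is allowed.

\appendix

\section{Proof of Theorem~\ref{thm:many}}

Let $v_2=1$, $t=1/\alpha$ and $c=v_3$, with $c=0$ if $n=2$. We prove inequalities at an arbitrary bid vector without overbidding. They are linear in the utilities, so we may fix the outcome of the tie-breaking.

The leader pays $p=H-L/2$ in expectation, and the runner-up pays $p'=rL/2$. Thus $p\ge H/2\ge p'$, and
\[
P=H\Big(1-\frac{r(1-r)}2\Big)\ \ge\ \max\Big\{\frac{H+L}2,\ \frac{7H}8\Big\}.
\]
Let $M_i=\max_{j\ne i}b_j$. This equals $L$ for the leader and $H$ for everyone else. Let $\varphi(y)=1-y/2$ for $y\le1$ and $\varphi(y)=1/(2y)$ for $y\ge1$. Then $\varphi$ is decreasing, and $\varphi(y)\ge1-y/2$ for all $y$. The winning probability $X_i(a)=x_i(a,b_{-i})$ of a deviation satisfies
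\begin{align}
X_i(a)&\ge\chi(a):=\mathbf 1[a>L]\,\varphi(H/a)&&\text{for every }i,\label{eq:F1}\\
X_i(a)&\ge1-M_i/(2a)&&\text{for }i\in\{1,2\}\text{ and }a>c.\label{eq:F2}
\end{align}
Indeed, if $a>L$, or if $i\le2$ and $a>c$, then at most one other buyer bids $a$ or more. So the deviator is in the top two and wins with probability $\varphi(M_i/a)$.

\subsection{The Bound $1/2$ when $c<1/2$}

Take $\max\{2c,2/3\}<\lambda<1$ in Lemma~\ref{lem:cert}. Then $a_1,a_2>c$ and $0<\kappa\le2$. We claim that
\[
\Delta_1(a_1)+\Delta_2(a_2)\ge\kappa(\lambda/2-P).
\]
This gives $\Rb\ge\lambda/2$, and we then let $\lambda\uparrow1$.

Suppose the leader is buyer $1$ or $2$, and call the other of these two buyers $j$. Apply Lemma~\ref{lem:cert} to the two-buyer serial rule, with the leader bidding $H$ and $j$ bidding $L$. The revenue and the leader's utility are the actual ones, and~\eqref{eq:F2} bounds the deviation terms. If $j$ is the runner-up, her utility is also the actual one. Otherwise her actual utility is $0$, while her two-buyer utility is nonnegative because $L\le c$. The claim follows.

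Suppose the leader is another buyer. Then $M_1=M_2=H<1/2$. Apply the lemma to the bids $(H,H)$, where the revenue is $H$ and $tu_1+u_2\ge1/2$. The actual value of $tu_1+u_2$ is at most $r/2$. Hence
\[
\Delta_1(a_1)+\Delta_2(a_2)\ge\kappa(\lambda/2-H)+(1-r)/2.
\]
The claim follows because $\kappa(H-P)=\kappa Hr(1-r)/2\le(1-r)/2$.

\subsection{The Bound $1/3$ when $c\ge1/2$}

For $s>0$, let $\omega_s$ be the measure with density $2a/s$ on $[0,s]$ and an additional atom of mass $s/32$ at $s/2$.

\begin{lemma}\label{lem:omega}
$\int\chi\,d\omega_s\ge s-P$.
\end{lemma}
\begin{proof}
By scaling, let $s=1$. If $L\ge1$, then $P\ge1$ and there is nothing to prove.

If $L<1<H$, the density contributes $(1-L^3)/(3H)$. The quantity $H(1-P)=H-H^2+LH/2-L^2/2$ decreases in $H$ for $H\ge1$. So it is at most $L(1-L)/2\le(1-L^3)/3$, as required.

If $H\le1$, the density contributes
\[
1-H+H^2(1-r^3)/3\ \ge\ 1-H+H^2r(1-r).
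\]
This falls short of $1-P$ by at most $r(1-r)H(\frac12-H)\le\frac1{64}$. A shortfall requires $H<1/2$. In that case $\chi(1/2)\ge1/2$, so the atom contributes at least $1/64$.\qed
\end{proof}

\begin{lemma}\label{lem:strong}
If $a\ge5/9$, then $a\chi(a)-p\ge\frac53(\frac13-P)$.
\end{lemma}
\begin{proof}
Let $Y=\frac53P-p=H(4-2r+5r^2)/6$. We must show that $a\chi(a)+Y\ge5/9$. We have
\[
Y-\frac H2=\frac H6\big((1-r)^2+4r^2\big)\ge0,\qquad Y-L=\frac H6\big(4(1-r)^2+r^2\big)\ge0.
\]
If $a>L$, then $a\chi(a)+Y\ge a-H/2+Y\ge a$. If $a\le L$, then $Y\ge a$.\qed
\end{proof}

We now use mixed deviations $\mu_1,\mu_2,\mu_3$ of the first three buyers, with $\mu_1$ supported on $[5/9,1]$. The measures $\mu_2$ and $\mu_3$ may have mass below $1$. The missing mass is placed on the buyer's own value, which earns zero.

Let $Q=\sum_{k\ge3}p_k$. Since $x_k-p_k/c\ge0$ for $k\ge4$, and $p_1\le p$,
\[
tu_1+u_2+u_3/c\ \le\ 1-P+(1-t)p-(1/c-1)Q.
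\]
Write $1-ta=(1-a)+(1-t)a$ in the deviation of buyer $1$, and apply~\eqref{eq:F1} and Lemma~\ref{lem:strong}. This gives
\[
\sum_{i\le3}\Delta_i(\mu_i)\ \ge\ \Gamma+\frac53(1-t)\Big(\frac13-P\Big),
\]
where
\[
\Gamma=\sum_{i\le2}\int(1-a)X_i\,d\mu_i+\int\Big(1-\frac ac\Big)X_3\,d\mu_3-1+P+\Big(\frac1c-1\Big)Q.
\]
To prove $\Rb\ge1/3$, it therefore suffices to choose the deviations, independently of $b$, so that $\Gamma\ge\kappa(\frac13-P)$ for a constant $\kappa>0$.

\paragraph{Case 1: $c\ge4/7$.}
Let $\mu_3$ have density $6a/(1-a/c)$ on $[0,2/5]$. Its mass is at most
\[
6\big(\tfrac47\big)^2\big(\ln\tfrac{10}3-\tfrac7{10}\big)<0.99.
\]
Let $\mu_1+\mu_2$ have density $6a/(1-a)$ on $[2/5,2/3]$ and an atom of mass $1/16$ at $1/3$. Its mass is
\[
6\big(\ln\tfrac95-\tfrac4{15}\big)+\tfrac1{16}<1.99.
\]
Its part on $[5/9,2/3]$ has mass $6(\ln\frac43-\frac19)>1.05$. Let $\mu_1$ be that part scaled to mass $1$, and let $\mu_2$ be the rest.

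By construction, $(1-a)(\mu_1+\mu_2)+(1-a/c)\mu_3=2\omega_{2/3}$. So~\eqref{eq:F1} and Lemma~\ref{lem:omega} give
\[
\Gamma\ \ge\ 2\big(\tfrac23-P\big)-1+P\ =\ \tfrac13-P.
\]

\paragraph{Case 2: $1/2\le c<4/7$.}
Let buyers $1$ and $2$ both deviate to $4/7$. By~\eqref{eq:F2}, their terms in $\Gamma$ and the last term of $\Gamma$ add up to at least
\[
\tfrac67-\tfrac38(M_1+M_2)+\tfrac34Q\ \ge\ \tfrac67-\tfrac34P.
\]
To check this inequality, note that $M_1+M_2=H+L\le2P$ if one of them is the leader. Otherwise $M_1+M_2=2H$, $Q\ge p\ge H/2$ and $P\ge H/2$.

Define $\mu_3$ by $(1-a/c)\mu_3=\frac{25}{28}\omega_{2/5}$. Since $c\ge1/2$, its mass is at most
\[
\tfrac{25}{28}\Big(\tfrac54\big(\ln5-\tfrac45\big)+\tfrac1{48}\Big)<0.93.
\]
By~\eqref{eq:F1} and Lemma~\ref{lem:omega},
\[
\Gamma\ \ge\ \tfrac67-\tfrac34P+\tfrac{25}{28}\big(\tfrac25-P\big)-1+P\ =\ \tfrac9{14}\big(\tfrac13-P\big).
\]

\subsection{The Bound $\sqrt\alpha/10$}

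For $\alpha\le9$, this follows from $\Rb\ge1/3$. So let $\tau=\alpha^{-1/2}\le1/3$, and put $M=M_1$. Let buyer $1$ deviate to $1/(2\tau)>c$, and let buyer $2$ deviate to $1/2$.

By~\eqref{eq:F2}, the normalized utility of buyer $1$ after deviating is at least $1-\tau/2-\tau M$. Let $k$ be the highest-ranked buyer other than buyer $1$. She bids $M$ and is in the top two. Since $x_j-p_j\ge0$ for all $j\ge2$, we have $tu_1+u_2\le1-p_k$. Hence
\[
\Delta_1\big(\tfrac1{2\tau}\big)+\Delta_2\big(\tfrac12\big)\ \ge\ Z-\frac\tau2-\tau M,\qquad\text{where }Z=\tfrac12X_2\big(\tfrac12\big)+p_k.
\]
We claim that $Z+8\tau^2H\ge\tau M+3\tau/2$.

Suppose $H\ge1/2$, and put $y=\max\{M,1/2\}$. We always have $p_k\ge M^2/(2H)$. If $M<1/2$, then $L<1/2$, and~\eqref{eq:F1} gives $X_2(1/2)\ge1/(4H)$. So in either case $Z\ge y^2/(2H)$. By the AM--GM inequality,
\[
Z+8\tau^2H\ \ge\ 4\tau y\ \ge\ \tau M+3\tau/2.
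\]

Suppose $H<1/2$. Then $Z\ge(1-H)/2$ and $M\le H$. The expression
\[
(1-H)/2+8\tau^2H-\tau H-3\tau/2
\]
is affine in $H$. It equals $(1-3\tau)/2\ge0$ at $H=0$, and $(2\tau-\frac12)^2\ge0$ at $H=1/2$. This proves the claim.

The two gains therefore sum to at least $\tau-8\tau^2H$. In an $\varepsilon$-CCE without overbidding, this gives $\E[H]\ge(\tau-2\varepsilon)/(8\tau^2)$. Since $P\ge7H/8$, we conclude that $\Rb\ge7\sqrt\alpha/64>\sqrt\alpha/10$.\qed

\end{document}
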